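# SARAH-based Tracking of Finite-sum Cocoercive Variational Inequalities with Changing Components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strongly monotone sum of $n$ cocoercive operators with condition number $\kappa$ can be solved with about $n+\kappa$ oracle calls. We ask what it costs to keep it solved while its components are replaced one by one. Take the accuracy to be the effect of a single component, and let $n\gg\kappa$. The answer is $\Theta(\sqrt{n\kappa})$ calls per update for arbitrary replacements, and $\Theta(\kappa\log^2(n/\kappa))$ for a sliding window over i.i.d. data. Both are cases of one formula for a general rate of drift. The upper bounds come from a SARAH-based method. The lower bounds hold for all randomized methods, already on bilinear saddle point problems. We also determine, up to a logarithm, the complexity of unconstrained continual finite-sum minimization.

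## 1 Introduction

We study a sequence of unconstrained variational inequalities (VIs):
$$
\text{find } z_t^*\in\mathbb R^d \text{ with } F^t(z_t^*)=0,\qquad F^t=\frac1n\sum_{i=1}^nF_i^t,\qquad t=0,1,2,\dots \tag{1}
$$
Here $F^t$ is obtained from $F^{t-1}$ by replacing a component. This happens when a model, trained by minimization or by a min-max game, has to follow a data set whose records are added, corrected or deleted.

For a single problem with $\ell$-cocoercive components and a $\mu$-strongly monotone average, Beznosikov and Gasnikov [1] proved that SARAH [2] halves the squared residual in $\mathcal O(n+\kappa)$ calls, where $\kappa=\ell/\mu$. This equals the complexity of SVRG. However, their Lemma 2 contains more than a single solve needs: the error that the inner loop adds to the operator estimate is proportional to the initial residual, however long the loop runs. So the estimate can be handed on to the next problem. This suggests our question: *once (1) is solved, how many calls per update are needed to keep it solved?*

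Let $\omega(r)$ bound the residual that an exact solution acquires during $r$ updates, and let $\varepsilon$ be the required residual. The answer is governed by
$$
\mathcal C=\frac{\kappa}{\varepsilon^2}\Big(\sum_{k\ge0}2^{-k/2}\,\bar\omega(2^k)\Big)^2,\qquad \bar\omega(r)=\min\big\{\omega(r),\ \varepsilon\sqrt{n/\kappa}\big\}. \tag{2}
$$
For $\varepsilon\le\omega(1)\le\varepsilon\sqrt{n/\kappa}$, we show that $\mathcal O(\mathcal C+\log n)$ calls per update suffice and that $\Omega(\mathcal C)-\kappa$ are necessary. In the two main cases the bounds match. For components of size $G$ and $\varepsilon=G/n$, they are as follows.

| Updates | Warm restart of [1] | This paper |
|---|---|---|
| Arbitrary replacements | $\mathcal O(n)$ | $\Theta(\sqrt{n\kappa})$ |
| Sliding window, i.i.d. data | $\mathcal O(n)$ | $\Theta(\kappa\log^2(n/\kappa))$ |

Changing problems have mostly been studied for minimization. Standard methods of time-varying optimization [3] and gradient-based data deletion [4] compute full gradients after each change. Stochastic tracking [5] avoids this, but its accuracy is limited by the sampling noise.

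The closest problem is *continual finite-sum minimization* [6], where all $n$ prefix averages of a sequence of functions must be minimized to accuracy $\eta$. That work gives an SVRG-based method with $\tilde{\mathcal O}(n/\eta^{1/3}+1/\sqrt\eta)$ calls. It also excludes $\mathcal O(n/\eta^\alpha)$ with $\alpha<1/4$ for a restricted class of methods. Without constraints, we show that the complexity is $\tilde\Theta(\sqrt{n/\eta})$ for $n^{-3}\le\eta\lesssim n^{-1}$. This improves both bounds.

Several of our tools are known. Recursive estimates are carried along Halpern iterations in [7] and between regularized subproblems in [8]. As in [8], we treat an inherited error as a constant shift of the operator. Dyadic checkpoints come from private counting [9] and from tree-based and nested variance reduction [10, 11]. Our batch sizes follow multilevel Monte Carlo [12, 13]. Lower bounds through the nuclear norm are used in differential privacy [14, 15]. To our knowledge, the characterization (2) and its consequences are new.

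## 2 Problem setup and assumptions

**Notation.** We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and the nuclear norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The letter $c$ denotes positive absolute constants.

An update replaces at most $q$ components, and $q=1$ unless stated otherwise. The method is told which components have changed. An oracle call evaluates, at one point, a current component or one that has just been removed. Updates may be random and may depend on the earlier outputs of the method.

The method receives $z_0$ with $\|F^0(z_0)\|_{L^2}\le\varepsilon$. After each update it must output $z_t$ with $\|F^t(z_t)\|_{L^2}\le\varepsilon$. Costs per update are averages over a long horizon.

**Assumption 1 (Cocoercivity).** For all $i,t,u,v$,
$$\|F_i^t(u)-F_i^t(v)\|^2\le\ell\langle F_i^t(u)-F_i^t(v),u-v\rangle .$$

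**Assumption 2 (Strong monotonicity).** For all $t,u,v$,
$$\langle F^t(u)-F^t(v),u-v\rangle\ge\mu\|u-v\|^2 .$$

These are the assumptions of [1]. They make each component $\ell$-Lipschitz and give $\mu\|u-v\|\le\|F^t(u)-F^t(v)\|$. Hence
$$
\frac1n\sum_{i=1}^n\|F_i^t(u)-F_i^t(v)\|^2\le\kappa\,\|F^t(u)-F^t(v)\|^2. \tag{3}
$$

**Assumption 3 (Drift).** For all $s<t$ we have $\|F^t(z_s^*)\|_{L^2}\le\omega(t-s)$, where $\omega$ is positive and nondecreasing and $\omega(2r)\le2\omega(r)$.

There are two main examples. In both we put $\rho=G/(n\varepsilon)$.

* *Bounded replacements.* The new and the old component differ by at most $G$ in norm at every earlier solution. Then we can take $\omega(r)=Gr/n$.
* *Sliding window.* Here $F^t=\frac1n\sum_{j=t+1}^{t+n}\Phi_j$ with i.i.d. operators $\Phi_j$, and $\|\Phi_j(z_0^*)\|_{L^2}\le G$ for all $j$. Lemma 3 provides $\omega$.

## 3 Main part

The method keeps $L+1$ checkpoints $(\tilde z_k,v_k)$. The point $\tilde z_k$ is the output at the latest time divisible by $2^k$, and $v_k$ estimates the current operator at that point. Each new problem is solved by SARAH steps that start from an inherited estimate.

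---
**Algorithm 1.** Tracking SARAH

**Parameters:** integers $L$, $J$ and batch sizes $m_0,\dots,m_{L-1}$.
**Initialization:** $(\tilde z_k,v_k)=(z_0,F^0(z_0))$ for $k=0,\dots,L$.

For $t=1,2,\dots$:

1. For every $k$, add $F^t(\tilde z_k)-F^{t-1}(\tilde z_k)$ to $v_k$. This involves only the replaced components.
2. Set $(x,u)=(\tilde z_0,v_0)$. For $j=0,\dots,J-1$, put $\gamma_j=2^j/(4^J\ell)$ and repeat the following $\lceil 2/(\gamma_j\mu)\rceil$ times, each time with a fresh uniform index $i$:
$$x'=x-\gamma_ju,\qquad u\leftarrow u+F_i^t(x')-F_i^t(x),\qquad x\leftarrow x'.$$
3. Output $z_t=x$. Let $k=k(t)$ be the largest $k\le L$ such that $2^k$ divides $t$.
4. If $k=L$, set $v=F^t(z_t)$. Otherwise draw $m_k$ independent uniform indices $i_a$ and set
$$v=v_k+\frac1{m_k}\sum_{a=1}^{m_k}\big[F^t_{i_a}(z_t)-F^t_{i_a}(\tilde z_k)\big].$$
5. Set $(\tilde z_j,v_j)=(z_t,v)$ for all $j\le k$.
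---

We first analyse Step 2. Its stepsize grows as the residual falls, which saves a logarithm.

**Lemma 1.** *Under Assumptions 1 and 2, let Step 2 start from $(x_0,u_0)$, and put $e=u_0-F^t(x_0)$. Then it makes $\mathcal O(4^J\kappa)$ calls, and*
$$\|F^t(z_t)+e\|_{L^2}\le5\cdot2^{-J}\|u_0\|_{L^2}.$$

*Proof.* Lemmas 1 and 2 of [1] state the following. If $K$ such steps with a stepsize $\gamma\le1/\ell$ lead from $(x,u)$ with $u=F(x)$ to $(x^+,u^+)$, then
$$
\mathbb E\|u^+\|^2\le(1-\gamma\mu)^K\|u\|^2,\qquad \mathbb E\|u^+-F(x^+)\|^2\le\frac{\gamma\ell}{2-\gamma\ell}\|u\|^2 .
$$
Let $(x_j,u_j)$ be the state after $j$ stages, and let $\delta_j=u_j-F^t(x_j)$. Adding $\delta_j$ to every component changes neither the steps nor the assumptions. We may therefore apply both bounds to $F^t+\delta_j$, conditionally on the past. This gives
$$
\|u_{j+1}\|_{L^2}\le\tfrac12\|u_j\|_{L^2},\qquad \|\delta_{j+1}-\delta_j\|_{L^2}\le\sqrt{\gamma_j\ell}\,\|u_j\|_{L^2}\le2^{-J-j/2}\|u_0\|_{L^2}.
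$$
Now $F^t(z_t)+e=u_J-(\delta_J-\delta_0)$ and $1+\sum_{j\ge0}2^{-j/2}<5$. The stage lengths are $\mathcal O(4^J2^{-j}\kappa)$, which gives the cost. $\square$

The next lemma shows how an old output ages. Put
$$w_k=1+\frac{\omega(2^k)}{\varepsilon}+\frac{2^{k+1}q\kappa}{n}.$$

**Lemma 2.** *Under Assumptions 1–3, if $\|F^s(z_s)\|_{L^2}\le\varepsilon$ and $t=s+2^k$, then $\|F^t(z_s)\|_{L^2}\le\varepsilon w_k$.*

*Proof.* The operator $\Delta=F^t-F^s$ is Lipschitz with constant $2^{k+1}q\ell/n$. We have
$$F^t(z_s)=F^s(z_s)+F^t(z_s^*)+[\Delta(z_s)-\Delta(z_s^*)],$$
and $\|z_s-z_s^*\|\le\|F^s(z_s)\|/\mu$. The triangle inequality completes the proof. $\square$

Together, the two lemmas give the main upper bound.

**Theorem 1.** *Let Assumptions 1–3 hold. Fix $L\ge0$ and put*
$$W=\sum_{k<L}2^{-k/2}w_k,\qquad m_k=\lceil16\kappa W2^{k/2}w_k\rceil,\qquad J=\lceil\log_2(15w_0)\rceil .$$
*Then Algorithm 1 satisfies $\|F^t(z_t)\|_{L^2}\le\varepsilon$ for every $t$. The number of calls during the first $T$ updates is*
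$$
n+T\cdot\mathcal O\big(n2^{-L}+\kappa w_0^2+\kappa W^2+q(L+1)\big).
$$

*Proof.* Let $e_t=v-F^t(z_t)$ be the error created in Step 4 at time $t$, with $e_0=0$ and $k(0)=L$. Step 1 is exact, so a checkpoint created at time $s$ keeps the error $e_s$ as long as it is stored. We prove by induction that
$$
\|F^t(z_t)\|_{L^2}\le\varepsilon,\qquad \mathbb E\|e_t\|^2\le\frac{\varepsilon^2}{4}\sum_{j=k(t)}^{L-1}\frac{2^{-j/2}w_j}{W}\le\frac{\varepsilon^2}4. \tag{4}
$$

At time $t$, Step 2 starts from $z_{t-1}$ and $u_0=F^t(z_{t-1})+e_{t-1}$. Lemma 2 gives $\|u_0\|_{L^2}\le\frac32\varepsilon w_0$. By Lemma 1,
$$\|F^t(z_t)\|_{L^2}\le\frac\varepsilon2+5\cdot2^{-J}\cdot\frac32\varepsilon w_0\le\varepsilon .$$

If $k(t)=L$, then $e_t=0$. Otherwise let $k=k(t)$ and $s=t-2^k$. In Step 4 we have $\tilde z_k=z_s$, and $k(s)\ge k+1$. Thus $e_t=e_s+\zeta$, where the sampling error $\zeta$ has mean zero given everything before Step 4. By (3) and Lemma 2,
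$$
\mathbb E\|\zeta\|^2\le\frac{\kappa}{m_k}\mathbb E\|F^t(z_t)-F^t(z_s)\|^2\le\frac{4\kappa\varepsilon^2w_k^2}{m_k}\le\frac{\varepsilon^2}{4}\cdot\frac{2^{-k/2}w_k}{W}.
$$
Since $\mathbb E\|e_t\|^2=\mathbb E\|e_s\|^2+\mathbb E\|\zeta\|^2$, this proves (4).

Step 1 costs at most $2q(L+1)$ calls and Step 2 costs $\mathcal O(\kappa w_0^2)$. Level $k$ occurs at most $T2^{-k}$ times. So the average cost of Step 4 is at most
$$n2^{-L}+\sum_{k<L}2m_k2^{-k}\le n2^{-L}+32\kappa W^2+4.\qquad\square$$

It remains to choose $L$.

**Corollary 1.** *Let $q=1$, $\kappa\le n$ and $\varepsilon\le\omega(1)\le4\varepsilon\sqrt{n/\kappa}$. Then $\mathcal O(\mathcal C+\log n)$ calls per update suffice. If also $\omega(r)\ge\varepsilon\sqrt r$ for all $r$, then $\mathcal O(\mathcal C)$ calls suffice.*

*Proof.* Take the least $L\ge0$ such that $\omega(2^L)\ge\varepsilon\sqrt{n/\kappa}$ or $2^L\ge n/\kappa$. For $k=0$ and for all $k<L$ we have $w_k=\mathcal O(\bar\omega(2^k)/\varepsilon)$. Therefore $\kappa w_0^2+\kappa W^2=\mathcal O(\mathcal C)$.

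If the first condition holds at $L$, the term $k=L$ of (2) shows that $n2^{-L}\le\mathcal C$. If the second holds, then $n2^{-L}\le\kappa\le\mathcal C$. Finally, $L\le\lceil\log_2n\rceil$, and $\omega(r)\ge\varepsilon\sqrt r$ implies $\mathcal C\ge L^2$. $\square$

For $\omega(r)=\varepsilon r^H$ with fixed $H\in[0,1]$, formula (2) has a transition at the speed of a random walk:
$$
\mathcal C\asymp\begin{cases}\kappa,&H<1/2,\\ \kappa\log^2(2n/\kappa),&H=1/2,\\ n\,(\kappa/n)^{1/(2H)},&H>1/2.\end{cases}
$$

Bounded replacements have $H=1$. For them we also cover accuracies coarser than the effect of one update.

**Corollary 2.** *For bounded replacements with $\kappa\le n$ and $\kappa/n\le\rho=\mathcal O(\sqrt{n/\kappa})$, it suffices to make $\mathcal O(\rho\sqrt{n\kappa}+\log n)$ calls per replacement.*

*Proof.* Merge $q=\lceil1/\rho\rceil$ replacements into one update. Step 1 can still be done as each replacement arrives. Then $\omega(r)=q\rho\varepsilon r$ and $w_k\le4\cdot2^kq\rho$. With $2^L\asymp\max\{1,\sqrt{n/\kappa}/(q\rho)\}$, Theorem 1 gives $\mathcal O(q\rho\sqrt{n\kappa}+q\log n)$ calls per merged update.

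If $q>1$, repeat the last output at the intermediate times. By the proof of Lemma 2, its residual is at most $\varepsilon w_0\le8\varepsilon$. It is therefore enough to run the whole construction with $\varepsilon/8$ in place of $\varepsilon$. $\square$

A sliding window lies exactly at the transition. The proof uses a replace-one stability argument in the manner of [16].

**Lemma 3.** *Under Assumptions 1 and 2, a sliding window satisfies Assumption 3 with*
$$\omega(r)=\frac{2G}{n}\Big(\sqrt r+r\sqrt{\kappa/n}\Big).$$

*Proof.* By stationarity we take $s=0$. We may assume $r\le n$, since $F^r(z_0^*)$ has the same law for all $r\ge n$. With $X_j=\Phi_j(z_0^*)$,
$$nF^r(z_0^*)=\sum_{j=n+1}^{n+r}X_j-\sum_{j=1}^rX_j .$$
The vectors $X_1,\dots,X_n$ are exchangeable and sum to zero. Their pairwise inner products thus have nonpositive mean, and the second sum has $L^2$-norm at most $G\sqrt r$.

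For the first sum, symmetry in $\Phi_2,\dots,\Phi_{n+1}$ gives
$$\mathbb E\langle\Phi_{n+1}(z_1^*),\Phi_{n+2}(z_1^*)\rangle=\mathbb E\langle F^1(z_1^*),\Phi_{n+2}(z_1^*)\rangle=0 .$$
Also, $\|z_0^*-z_1^*\|_{L^2}\le\|F^1(z_0^*)\|_{L^2}/\mu\le2G/(n\mu)$. Replacing $z_1^*$ by $z_0^*$ in one factor at a time, we get $\mathbb E\langle X_{n+1},X_{n+2}\rangle\le4\kappa G^2/n$. So the first sum has $L^2$-norm at most $G\sqrt{r+4r^2\kappa/n}$. Adding the two bounds proves the lemma. $\square$

**Corollary 3.** *For a sliding window with $1\le\rho\le\sqrt{n/\kappa}$, it suffices to make $\mathcal O\big(\kappa\rho^2\log^2\frac{2n}{\kappa\rho^2}\big)$ calls per update.*

*Proof.* By Lemma 3, $\bar\omega(r)$ is within a factor $4$ of $\varepsilon\min\{\rho\sqrt r,\sqrt{n/\kappa}\}$. Substitute this into (2) and use the second part of Corollary 1. $\square$

## 4 Lower bounds

We use regularized bilinear saddle point problems, the class on which the experiments of [1] are run. The methods considered here are arbitrary randomized methods that meet their guarantee in every dimension with at most $M$ calls in total. They need not stay in a linear span, and they may postpone all outputs until the last update.

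Let $2\le\kappa\le n$, and rescale $z$ so that $\mu=1$. For $A_i\in\mathbb R^{D\times d_x}$ consider
$$
F_i(x,y)=(x+A_i^\top y,\ y-A_ix). \tag{5}
$$
This is the operator of the saddle function $\frac12\|x\|^2+y^\top A_ix-\frac12\|y\|^2$. It is the identity plus a skew-symmetric map, so it is $1$-strongly monotone. If $\|A_i\|^2\le\kappa-1$, it is also $\sqrt\kappa$-Lipschitz and $\kappa$-cocoercive.

We take $A_i=\Theta+\Xi_i$. All entries are independent centered Gaussians, with variance $1/(4D)$ in $\Theta$ and $\kappa/(4D)$ in each $\Xi_i$. The first lemma bounds what can be learned about $\Theta$.

**Lemma 4.** *Fix $B\in\mathbb R^{d_x\times T}$. If $\hat Y$ is computed from at most $M\le D/2$ adaptive queries $(i,x,y)\mapsto(A_ix,A_i^\top y)$, then*
$$\mathbb E\|\hat Y-\Theta B\|_F^2\ge\frac{\kappa\|B\|_*^2}{8(M+\kappa T)}.$$

*Proof.* Condition on the internal randomness. Each query is then determined by the earlier answers. Hence the law of the matrices given the transcript is the Gaussian law conditioned on the realized linear constraints, just as for queries fixed in advance. It suffices to bound the conditional variance of $\Theta B$ for arbitrary fixed queries.

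Rotate $\mathbb R^D$ so that all queried vectors $y$ are supported on the last $M$ coordinates. Different rows are independent. For each of the first $D-M$ rows $\theta$ of $\Theta$, the observations amount to the vectors $P_i(\theta+\xi_i)$. Here $\xi_i$ is the same row of $\Xi_i$, and $P_i$ projects onto the span of the vectors $x$ sent to $A_i$. The conditional covariance of $\theta$ is therefore $\Lambda^{-1}/D$, where
$$\Lambda=4I+\frac4\kappa\sum_iP_i,\qquad\sum_i\operatorname{tr}P_i\le M .$$
Summing over these rows, the conditional mean squared error is at least $\frac12\operatorname{tr}(B^\top\Lambda^{-1}B)$.

Choose $U\in\mathbb R^{d_x\times T}$ with $\|U\|\le1$ and $\operatorname{tr}(U^\top B)=\|B\|_*$. By the Cauchy–Schwarz inequality,
$$\|B\|_*^2\le\operatorname{tr}(B^\top\Lambda^{-1}B)\operatorname{tr}(U^\top\Lambda U)\le\operatorname{tr}(B^\top\Lambda^{-1}B)\cdot4(T+M/\kappa).\qquad\square$$

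Next we construct a path that has the prescribed drift and a large nuclear norm.

**Lemma 5.** *Let $T=2^h$. There are vectors $b_0=0,b_1,\dots,b_T$ with $\|b_t-b_s\|\le\bar\omega(t-s)$ for $s<t$, such that $B=(b_1,\dots,b_T)$ satisfies*
$$\|B\|_*\ge cT\sum_{k<h}2^{-k/2}\bar\omega(2^k).$$

*Proof.* Put $a_k=2^{-k/2}\bar\omega(2^k)$. Monotonicity and the doubling condition give $a_j\ge2^{-|j-k|/2}a_k$ for all $j,k\ge0$. Let $\mathcal K$ be the set of $k<h$ such that $a_j\le2^{|j-k|/4}a_k$ for all $j<h$. We claim that
$$
\sum_{j<h}a_j\le12\sum_{k\in\mathcal K}a_k,\qquad \sum_{k\in\mathcal K}2^{-|j-k|/2}a_k\le13a_j\quad\text{for all } j\ge0. \tag{6}
$$
For the first bound, fix $j<h$ and let $k<h$ maximize $2^{-|j-k|/4}a_k$. The triangle inequality shows that $k\in\mathcal K$, and $a_j\le2^{-|j-k|/4}a_k$. Now sum over $j$.

For the second bound, let $k_0$ be the least element of $\mathcal K$ with $k_0\ge j$, if there is one. The term with index $k\ge k_0$ is at most
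$$2^{-(k-k_0)/4}\,2^{-(k_0-j)/2}a_{k_0}\le2^{-(k-k_0)/4}a_j .$$
These terms sum to less than $6.5a_j$. The terms with $k<j$ are treated symmetrically.

For $k\in\mathcal K$, split $\{1,\dots,T\}$ into consecutive blocks $I$ of length $2^{k+1}$, and give each block its own coordinate vector $\mathbf e_I$. For real $t\in[\min I-\frac12,\max I+\frac12]$ put
$$\beta_k(t)=\sin\Big(\frac{2\pi(t-\min I+1/2)}{|I|}\Big)\mathbf e_I ,$$
and let $\beta_k(t)=0$ for $t\le\frac12$. This curve is continuous, has norm at most $1$ and has speed at most $\pi2^{-k}$. Define
$$b_t=\frac1{82}\sum_{k\in\mathcal K}2^{k/2}a_k\beta_k(t).$$
If $2^j\le t-s<2^{j+1}$, then (6) gives
$$\|b_t-b_s\|\le\frac{2\pi}{82}\sum_{k\in\mathcal K}2^{k/2}a_k\min\{1,2^{j-k}\}\le\frac{26\pi}{82}\,2^{j/2}a_j\le\bar\omega(t-s).$$

Let row $I$ of a matrix $U$ be the Haar vector equal to $|I|^{-1/2}$ on the first half of $I$ and to $-|I|^{-1/2}$ on the second half. These rows are orthonormal. Since $|\sin|\ge\sin^2$, the inner product of row $I$ with the sine on $I$ is at least $|I|^{1/2}/2$. Hence
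$$\|B\|_*\ge\operatorname{tr}(U^\top B)\ge\frac{T}{164\sqrt2}\sum_{k\in\mathcal K}a_k,$$
and (6) completes the proof. $\square$

Let $\mathcal C_h$ denote (2) with the sum restricted to $k<h$. Note that $\mathcal C_h\to\mathcal C$ as $h\to\infty$.

**Theorem 2.** *Suppose a method, started at $z_0=z_0^*$, achieves accuracy $\varepsilon$ during $T=2^h$ updates on all instances satisfying Assumptions 1–3. Then*
$$M/T\ge c\,\mathcal C_h-\kappa .$$

*Proof.* Start from the components (5), so that $z_0^*=0$, and take the path of Lemma 5. Update $t$ subtracts the constant $(n(b_t-b_{t-1}),0)$ from one component. Then $F^t=F^0-(b_t,0)$, and Assumption 3 holds. Writing bars for averages over the components, the second block of the solution is
$$y_t^*=\bar A(I+\bar A^\top\bar A)^{-1}b_t .$$

Let $D\to\infty$ with all other parameters fixed. By the law of large numbers, in probability,
$$
A_i^\top A_i\to\tfrac{1+\kappa}4I,\qquad\Theta^\top\Theta\to\tfrac14I,\qquad I+\bar A^\top\bar A\to\lambda I,\qquad\lambda=\tfrac54+\tfrac\kappa{4n}\le\tfrac32 .
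$$
Let $\mathcal E$ be the event that $\|A_i\|^2\le\kappa-1$ for all $i$, $\|\Theta\|\le1$, and $\|\lambda y_t^*-\bar Ab_t\|\le\varepsilon$ for all $t$. Its probability tends to one, and on $\mathcal E$ the instance is admissible.

Each oracle call can be simulated by one query of Lemma 4. Run the method for at most $M$ calls, and let $z_t=(x_t,y_t)$ be its outputs, taking zero for any missing output. Let $\hat Y_t$ be the projection of $\lambda y_t$ onto the ball of radius $\|b_t\|$. On $\mathcal E$ this ball contains $\Theta b_t$, so
$$\|\hat Y_t-\Theta b_t\|\le\tfrac32\|F^t(z_t)\|+\varepsilon+\|\bar\Xi b_t\| .$$
Moreover, $\mathbb E\|\bar\Xi b_t\|^2=\frac{\kappa}{4n}\|b_t\|^2\le\varepsilon^2/4$, by the truncation in $\bar\omega$.

Outside $\mathcal E$ the error is at most $(1+\|\Theta\|_F)\|b_t\|$, whose fourth moment is bounded uniformly in $D$. Thus $\mathbb E\|\hat Y-\Theta B\|_F^2\le9T\varepsilon^2+o(1)$. Lemma 4 yields
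$$
\frac MT+\kappa\ge\frac{c\,\kappa\|B\|_*^2}{T^2\varepsilon^2}, \tag{7}
$$
and it remains to apply Lemma 5. $\square$

**Remark 1.** Theorem 2, with $\kappa=2$ in its formula, also holds for minimization. Use the Gaussian matrices for $\kappa=2$ and change the sign of $A_i^\top y$ in (5). With probability tending to one, $\|A_i\|\le0.9$, so the components are gradients of quadratics with spectrum in $[0.1,1.9]$. The proof is the same, with $y_t^*=\bar A(I-\bar A^\top\bar A)^{-1}b_t$, $\lambda=\frac34-\frac1{2n}$ and $\|y_t-y_t^*\|\le10\|F^t(z_t)\|$.

The path in Theorem 2 is chosen by an adversary. The squared logarithm is also necessary for i.i.d. data.

**Theorem 3.** *Let $1\le\rho\le\sqrt{n/\kappa}$ and $R=\lfloor n/(\kappa\rho^2)\rfloor$, and let $T$ be a multiple of $R$. If a method achieves accuracy $\varepsilon$ during $T$ updates on all sliding windows satisfying Assumptions 1 and 2, then*
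$$M\ge T\big(c\,\kappa\rho^2\log^2(R+1)-\kappa\big)-\mathcal O(n\log n).$$

*Proof.* Put $g=G/3$ and $d_x=(T+n)^2$, and let the indices $\nu_j$ be independent and uniform in $\{1,\dots,d_x\}$. Let $\Phi_j$ be the operator (5) minus $(g\mathbf e_{\nu_j},0)$, with $A_j$ replaced by zero if $\|A_j\|^2>\kappa-1$. Given $\Theta$, these operators are i.i.d.

Put $b_t=\frac gn\sum_{j=t+1}^{t+n}\mathbf e_{\nu_j}$. Then $\|z_0^*\|\le\|b_0\|$ and $\mathbb E\|b_0\|^2\le2g^2/n$. Hence $\|\Phi_j(z_0^*)\|_{L^2}\le g(1+\sqrt{2\kappa/n})\le G$, and the stream is admissible for every $\Theta$. We supply $z_0$ by running the method of [1] from the origin, which takes $\mathcal O(n\log n)$ additional calls.

Let $s=s(t)$ be the largest multiple of $R$ strictly below $t$. The indices $\nu_1,\dots,\nu_{T+n}$ are distinct with probability at least $1/2$. We can therefore fix distinct values for which
$$\sum_{t=1}^T\mathbb E\big[\|F^t(z_t)\|^2+\|F^{s}(z_{s})\|^2\big]\le4T\varepsilon^2 .$$
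Let $B$ have columns $b_t-b_s$. Estimate $\Theta(b_t-b_s)$ by projecting $\lambda(y_t-y_s)$ onto the ball of radius $\|b_t-b_s\|$. Define $\mathcal E$ as before, using the window averages $\bar A_t$. On $\mathcal E$ no matrix has been replaced by zero, and the error is at most
$$
\tfrac32\big(\|F^t(z_t)\|+\|F^s(z_s)\|\big)+2\varepsilon+\|\bar\Xi_t(b_t-b_s)\|+\|(\bar\Xi_t-\bar\Xi_s)b_s\| .
$$
Each of the last two terms has mean square $\kappa(t-s)g^2/(2n^3)\le\varepsilon^2$. As in Theorem 2, we obtain (7) with $M+\mathcal O(n\log n)$ in place of $M$.

It remains to bound $\|B\|_*$. We have $B=\frac gn(E_+-E_-)S$. Here $E_+$ and $E_-$ have columns $\mathbf e_{\nu_{t+n}}$ and $\mathbf e_{\nu_t}$, and $S$ is block diagonal with $R\times R$ upper triangular all-ones blocks.

Choose a block diagonal orthogonal $Q$ with $\operatorname{tr}(Q^\top S)=\|S\|_*$. The matrix $E_+^\top E_-$ is a shift by $n\ge R$, so its diagonal blocks vanish. Hence
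$$\|B\|_*\ge\operatorname{tr}\big((E_+Q)^\top B\big)=\frac gn\|S\|_* .$$
The singular values of one block of $S$ are $\big(2\sin\frac{(2j-1)\pi}{4R+2}\big)^{-1}\ge R/(\pi j)$ for $j=1,\dots,R$ (see, e.g., [15]). Thus $\|B\|_*\ge\rho\varepsilon T\ln(R+1)/(3\pi)$, and (7) gives the claim. $\square$

We now compare the upper and lower bounds.

**Corollary 4.** *Let $\kappa\ge2$, let $n/\kappa$ exceed a sufficiently large absolute constant, and let $1\le\rho\le\sqrt{n/\kappa}$. The optimal number of calls per update is*
$$
\Theta\big(\rho\sqrt{n\kappa}\big)\ \text{ for bounded replacements},\qquad \Theta\Big(\kappa\rho^2\log^2\frac{2n}{\kappa\rho^2}\Big)\ \text{ for sliding windows}.
$$
*The first lower bound also holds for $\rho<1$, and it needs only $\mathcal O(\sqrt{n/\kappa}/\rho)$ replacements.*

*Proof.* The upper bounds are Corollaries 2 and 3, and the second lower bound is Theorem 3.

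For the first lower bound, put $q=\lceil1/\rho\rceil$ and apply Theorem 2 with $\omega(r)=qGr/n$. Each update in its proof splits into $q$ replacements of size at most $G$. Take $k$ with $2^k\le\sqrt{n/\kappa}/(q\rho)<2^{k+1}$ and $h=k+1$. The $k$-th term alone gives $\mathcal C_h\ge q\rho\sqrt{n\kappa}/2$.

In both lower bounds the subtracted $\kappa$ is absorbed because $n/\kappa$ is large. $\square$

For bounded replacements with $\rho>\sqrt{n/\kappa}$, we have $\mathcal C_1=n$. So a constant fraction of a full pass per update is then unavoidable.

Finally, consider continual minimization [6] on $\mathbb R^d$. The functions $f_1,\dots,f_n$ are convex and $\ell$-smooth, and each prefix average is $\mu$-strongly convex with minimizer $z_i^*$. Assume $\|z_1^*\|\le1$ and $\|\nabla f_j(z_i^*)\|\le G$ for all $i,j$. Every prefix average must be minimized to expected suboptimality $\eta$. We treat $\ell,\mu,G$ as constants.

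**Corollary 5.** *For $n^{-3}\le\eta\le c/n$, continual minimization can be done with $\mathcal O(\sqrt{n/\eta}\,\log n)$ calls in total. For $\ell=2$, $\mu=1/20$, $G=1$ and large $n$, every randomized method needs $\Omega(\sqrt{n/\eta})$ calls.*

*Proof.* Suboptimality and squared gradient norm agree up to constants, so we take $\varepsilon\asymp\sqrt\eta$.

For the upper bound, let $N$ be a power of two. Represent the prefixes of length between $N/2$ and $N$ using $N$ slots, with zero operators in the unused slots. The average is $\mu/2$-strongly monotone, and insertions are bounded replacements with $\rho\asymp1/(N\sqrt\eta)$.

If $N$ exceeds a suitable constant times $\eta^{-1/3}$, then Corollary 2, initialized by [1], handles this phase in $\mathcal O(\sqrt{N/\eta}+N\log n)$ calls. Solve each shorter prefix separately by [1]. These solves take $\mathcal O(\eta^{-2/3}\log n)$ calls in total, and $\eta^{-2/3}\le\sqrt{n/\eta}$. Summing over the phases gives the bound.

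For the lower bound, insert $\lceil n/2\rceil$ quadratics from Remark 1. Then realize the constant shifts in the proof of Corollary 4 by inserting linear functions, and pad with zero functions. Only $\mathcal O(n^{3/2}\sqrt\eta)$ shifts are needed, which is fewer than $n/2$ for small $c$. The minimizers have norm $\mathcal O(\sqrt{n\eta})$, so the gradient bound holds.

The cost is $\Omega(\rho\sqrt n)=\Omega(1/\sqrt{n\eta})$ per shift. Since $\mathcal C_h$ increases with $h$, the same rate holds for the largest horizon $h$ that fits into the remaining insertions, and the bound on the minimizers is unchanged. That horizon contains $\Omega(n)$ shifts, which gives $\Omega(\sqrt{n/\eta})$ calls. $\square$

At $\eta\asymp1/n$ this gives $\tilde{\mathcal O}(n)$ calls, compared with $\tilde{\mathcal O}(n^{4/3})$ in [6]. At $\eta=n^{-3}$ the lower bound is $\Omega(n^2)$. Hence no method has complexity $\mathcal O(n/\eta^\alpha)$ with $\alpha<1/3$.

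Our guarantees are in mean square at each time, the costs are amortized, and the method uses $\ell$, $\mu$ and $\omega$. The lower bounds require high dimension. We have not treated constraints or run numerical experiments.
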